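# When zones can be targeted in sequence: an exact criterion for multi-quality networks whose resources are the purest streams

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when the decomposition principle of segregated targeting is valid, for any number of linearly blending qualities. Each resource is assumed to be at least as pure as every internal source and as the demands of its own zone. In sequential targeting, the resource flows of one zone after another are minimised and then fixed, while internal sources may be rematched. It is proved that a given order of resources is cost optimal for all flows and all demands if and only if two conditions hold. The sources must have a geometric property, called the dilution property, and the prioritised costs must follow the given order at every candidate pinch. Source pools with the dilution property are classified completely when the resource is strictly purer than the sources and no two sources tie in any quality. For two or more sources in general position, the property always holds with one quality, holds with two qualities exactly when the sources lie on a convex trade-off curve, and never holds with three or more. For such a curve and a common resource quality, the optimal two-contaminant targets are given by an explicit pinch formula.

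**Keywords** Pinch analysis · Segregated targeting · Multiple contaminants · Decomposition principle · Prioritised cost

## List of symbols

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Number of internal sources, number of qualities |
| $F_i,\ q_i$ | Flow and quality vector of source $i$ |
| $r_k,\ c_k$ | Quality vector and unit cost of resource $k$ |
| $w,\ d$ | Flow and vector of quality limits of a demand |
| $\hat r,\ v_b,\ x$ | Flow–load vectors of a resource, an element and a demand |
| $\rho,\ f_b$ | Amounts of resource and of element $b$ in a blend |
| $R_k$ | Total resource flow to zone $k$ |
| $g,\ pc_k(g)$ | Candidate pinch, prioritised cost of resource $k$ at $g$ |
| $G_W(x)$ | Resource needed by $x$ when it has unlimited use of the sources in $W$ only |

## Introduction

Plants in an industrial park, or sectors of an economy, often draw on one pool of reusable streams while buying their own fresh resources. Pinch analysis shows how such a pool should be shared before any network is designed. For a single zone and a single quality its foundations are rigorous (El-Halwagi et al. 2003; Pillai and Bandyopadhyay 2007).

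Lee et al. (2009) introduced segregated targeting, in which several zones compete for the pool. Bandyopadhyay et al. (2010) showed that total resource use is minimised by targeting one zone at a time, beginning with the zone whose resource is least pure. Chandrayan and Bandyopadhyay (2014) carried this decomposition principle over to cost minimisation. They ranked the zones by the prioritised cost of Shenoy and Bandyopadhyay (2007), evaluated at the pinch of the last zone, and observed that a consistent ranking may fail to exist. Jain and Bandyopadhyay (2017) added dedicated sources. All these works use a single quality.

Real streams usually carry several contaminants. For such networks, Wang and Smith (1994) proposed concentration shifting, and Savelski and Bagajewicz (2003) derived necessary conditions of optimality. Zhang et al. (2013) and Chin et al. (2021) developed ranking rules and graphical procedures. These works do not identify the networks in which zones can be targeted one at a time.

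Related questions have been studied in optimisation theory. Hoffman (1963) and Faigle et al. (1996) gave conditions under which a linear programme is solved by fixing single variables greedily. Priority rules are exact on polymatroids (Edmonds 1970), and hence for ordinary network flows (Megiddo 1974). For one-dimensional mixing, the associativity of shadows (Beiglböck and Juillet 2016) allows demands to be served successively. In the present problem, each step fixes a whole zone with several blending constraints, and different zones dilute with different resources.

In this paper, the scope of the decomposition principle is determined for resources that are at least as pure as the sources and as the demands they serve. Theorem 1 gives necessary and sufficient conditions for an order of resources to be optimal for all flows and demands. Theorem 2 lists the admissible source pools when there are no ties and the resource is strictly purer than the sources. These pools include an open family of two-contaminant pools without any key contaminant, for which Theorem 3 gives an exact target formula. Examples show that sequential targeting can be arbitrarily poor outside the admissible pools, and that ranking at the last pinch alone is insufficient even with one quality.

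## Problem statement and mathematical formulation

The problem has the following data. Inequalities between vectors are componentwise, and smaller quality values mean purer streams.

- There are $n\ge1$ shared sources, with flows $F_i\ge0$ and qualities $q_i\in\mathbb R^m$. Unused flow is discarded at no cost.
- There is an ordered list of unlimited resources $(r_1,c_1),\dots,(r_K,c_K)$, with $r_k\in\mathbb R^m$ and $c_k>0$.
- There are finitely many zones, each attached to one entry of the list. Several zones may have the same entry. A zone has finitely many demands, each with a flow $w>0$ and a limit $d\in\mathbb R^m$.
- **Purity assumption.** Throughout the paper, $r_k\le q_i$ for all $k$ and $i$, and $r_k\le d$ for every demand served by resource $k$.

A demand that receives flow $\rho$ of its resource $r$ and flow $f_i$ of source $i$ requires

$$\rho+\sum_i f_i=w,\qquad \rho r+\sum_i f_iq_i\le wd. \tag{1}$$

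At most $F_i$ may be drawn from source $i$ in total. The objective is to minimise the total cost of the resources.

It is convenient to write flow and loads as one vector in $\mathbb R^{m+1}$. Put $\hat r=(1,r)$, $v_i=(1,q_i)$ and $x=(w,wd)$. For each quality $l$, introduce a *slack* $e_l$, with zero flow and a unit load of quality $l$. Sources and slacks are together called *elements*, and $v_b$ is the vector of element $b$. Equation (1) becomes

$$x=\rho\hat r+\sum_b f_bv_b,\qquad \rho\ge0,\quad f\ge0. \tag{2}$$

A solution of (2) is a *blend* of $x$. Let $X_r$ be the cone generated by $\hat r$ and the slacks. By the purity assumption, it contains all elements and all demands served by $r$. The blends of any $x\in X_r$ form a non-empty polytope.

**Sequential targeting.** The zones are taken in the order of the list, and zones with the same entry are taken in any order. At each stage, the resource flow to the current zone is minimised. The demands of this zone must be met, together with the *residual demands* $x-\rho\hat r$ of the earlier zones, which are supplied from the sources alone. Any minimiser may be chosen. The resource flow to each demand of the current zone is then fixed.

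Each stage thus involves one resource, no costs and no information about later zones. Sources may be rematched because, with several qualities, a zone may be able to leave either of two incomparable surpluses. Corollary 2 gives a case in which the surplus can simply be passed on.

**Dilution property.** A *basis* for $r$ is a set $B$ of $m$ elements whose vectors, together with $\hat r$, are linearly independent. Let $g_B$ be the linear function that equals 1 at $\hat r$ and vanishes on $B$. Every element $a$ has a unique expansion

$$v_a=g_B(v_a)\,\hat r+\sum_{b\in B}\alpha_bv_b. \tag{3}$$

The sources have the *dilution property at $r$* if, for every basis $B$ and every element $a$,

$$g_B(v_a)>0\quad\Longrightarrow\quad \alpha_b\ge0\ \text{ for all } b\in B.$$

In words, a source on the resource side of the hyperplane spanned by $B$ can be made by diluting $B$ with the resource. A slack has no flow and cannot be made in this way, so the property also requires $g_B(e_l)\le0$ for all $l$.

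There is an equivalent form. A *circuit* is a minimal linearly dependent set among $\hat r$ and the elements. If it contains $\hat r$, its relation can be written with positive coefficients and disjoint sets $P$ and $N$ as

$$\sum_{b\in P}z_bv_b=\sigma\hat r+\sum_{b\in N}z_bv_b. \tag{4}$$

Comparing flows shows that $P$ contains a source. The dilution property holds exactly when $|P|=1$ in every such circuit. Indeed, an expansion (3) with $g_B(v_a)>0$ is a relation of this form, in which $P$ consists of $a$ and the elements with $\alpha_b<0$. Conversely, every relation (4) arises in this way: remove one member of $P$ and complete the rest to a basis with slacks.

**Prioritised cost.** A *candidate pinch* is a linear function $g$ that vanishes on $m$ linearly independent elements, is non-positive on all slacks, and is positive on some source $j$. Purity gives $g(\hat r_k)\ge g(v_j)>0$. Define

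$$pc_k(g)=\frac{c_k}{g(\hat r_k)}. \tag{5}$$

Up to scaling, there are finitely many candidate pinches. For $m=1$ they are $g(1,q)=1$ and $g(1,q)=q_p-q$, where $q_p$ is any source quality above the lowest. In the latter case, (5) is the usual prioritised cost $c_k/(q_p-r_k)$.

## Mathematical analysis and targeting algorithm

Problems with two zones are examined first. They reveal two obstructions to sequential targeting, which are then shown to be the only ones.

*Case (1): the dilution property fails at $r$.* Take a relation (4) with $|P|\ge2$, and let $x$ be the common value of its two sides. Form two identical zones with resource $r$. Each has the demand $x$ and, for every source $j\in P$, the demand $z_jv_j$. Give each source $i\in P\cup N$ the flow $2z_i$, and give all other sources zero flow. By the left side of (4), either zone alone needs no resource.

Let $h$ be the linear function with $h(\hat r)=1$, with value 0 on the slacks in $P\cup N$, and with value $-\varepsilon$ on the other slacks. For small $\varepsilon>0$, it is positive on every source. Applying $h$ to the sum of all balances (2) gives

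$$R_1+R_2=\text{constant}-\sum_i h(v_i)\,(\text{flow used from } i)+\varepsilon\,(\text{slack used outside }P\cup N).$$

Meet each demand $z_jv_j$ from source $j$, and each demand $x$ by the right side of (4). This uses every source fully and uses no outside slack. It is therefore optimal, and every optimal allocation shares these two features.

In an optimal allocation, a blend of $z_jv_j$ can thus differ from source $j$ itself only by a multiple of relation (4). One sign of this multiple makes $\rho$ negative. The other makes the amount of a second member of $P$ negative. Hence these demands take their own sources and exhaust all sources in $P$. The two demands $x$ must then be met by the right side of (4). So $R_1=R_2=\sigma>0$ in every optimal allocation.

*Case (2): the dilution property holds at $r_k$ and $r_{k'}$, but $pc_k(g)<pc_{k'}(g)$ for some candidate pinch $g$.* Let $g$ vanish on a set $B$ of $m$ independent elements, and let $g(v_j)>0$. Form one zone for each of the two resources, each with the single demand $v_j$. Put $F_j=1$, give the sources in $B$ flow 2, and give all other sources zero flow.

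Applying $g$ to (2) shows that a zone with resource $r$ needs $\rho\,g(\hat r)\ge(1-f_j)\,g(v_j)$. By the dilution property, it can do without source $j$ by taking $\rho=g(v_j)/g(\hat r)$. The zone with resource $k$ needs no resource when alone, but only if it takes all of source $j$. The total cost is then at least $pc_{k'}(g)\,g(v_j)$. Giving source $j$ to the other zone costs only $pc_k(g)\,g(v_j)$.

The two cases establish the following lemma.

**Lemma 1** *If the dilution property fails at $r$, there is a problem with two identical zones using $r$ in which every optimal allocation gives both zones more resource than they would need alone. In Case (2), there is a two-zone problem in which every optimal allocation gives the zone of resource $k$ more than it would need alone.*

For the converse, fix a resource $r$ at which the dilution property holds. For a set $W$ of sources, a *$W$-blend* uses only the resource, slacks and sources in $W$. Let $G_W(x)$ be the least resource flow in a $W$-blend of $x\in X_r$, with no limits on source flows. This function is non-negative, positively homogeneous and subadditive, and it vanishes on $W$ and on the slacks. Hence every blend of $x$ satisfies

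$$G_W(x)\le\rho+\sum_{i=1}^n f_i\,G_W(v_i). \tag{6}$$

A blend is called *$W$-tight* if equality holds.

One standard fact from linear programming is needed (Schrijver 1986). Give real prices to the resource and to the available sources, and price the slacks at zero. Suppose that some cheapest blend of $x$ contains resource. Then there are a basis $B$ of available elements and a linear function $\lambda$ with these properties:

- $\lambda$ is at most the price on every available vector, with equality on $\hat r$ and $B$.
- $x\in\operatorname{cone}(\hat r,B)$, and $g_B(x)$ is the largest resource flow in a cheapest blend of $x$.

To obtain them, take a vertex of the optimal face with the largest $\rho$, and an optimal vertex $\lambda$ of the dual. The support of the former is independent and consists of vectors that are tight for $\lambda$. The tight vectors span the space, so the support extends to the required basis. Such a $B$ is called an *optimal basis* for $x$. For any $y\in\operatorname{cone}(\hat r,B)$, the blend of $y$ from $\hat r$ and $B$ is cheapest and costs $\lambda(y)$.

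Now give all sources prices $\pi_i\ge0$. For a resource price $t>0$, define

$$W(t)=\{j:\ \text{no cheapest blend of } v_j \text{ contains resource}\}.$$

**Lemma 2** *Let $x\in X_r$, let the resource price be $c>0$, and put $W=W(c)$.*

*(i) The largest resource flow in a cheapest blend of $x$ is $G_W(x)$. In particular, $G_W(v_j)>0$ for $j\notin W$.*

*(ii) Every cheapest blend of $x$ is $W$-tight. So is every blend that is cheapest among the resource-free blends of $x$.*

*Proof* (i) Take a cheapest blend with the largest $\rho$. It uses no source $j\notin W$, since replacing $j$ by a cheapest blend of $v_j$ that contains resource would raise $\rho$ at no extra cost. Hence $\rho\ge G_W(x)$, which settles the case $\rho=0$.

If $\rho>0$, take an optimal basis $B$ for $x$. If $g_B(v_j)>0$, the dilution property gives a cheapest blend of $v_j$ that contains resource, so $j\notin W$. Thus $g_B\le0$ on $W$ and on the slacks. Applying $g_B$ to a $W$-blend shows that $g_B\le G_W$ on $X_r$. Therefore $\rho=g_B(x)\le G_W(x)$.

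(ii) Let $\Phi_t(x)$ be the least cost of a blend of $x$ at resource price $t$. It is concave and piecewise linear in $t$, with $\Phi_0(x)=0$. Its left derivative is the largest resource flow in a cheapest blend. By (i),

$$\Phi_c(x)=\int_0^c G_{W(t)}(x)\,dt, \tag{7}$$

and the integrand is a left-continuous step function. Since $\pi_i\ge\Phi_c(v_i)$, a cheapest blend satisfies

$$\Phi_c(x)=c\rho+\sum_i f_i\pi_i\ \ge\ \int_0^c\Big(\rho+\sum_i f_i\,G_{W(t)}(v_i)\Big)dt\ \ge\ \Phi_c(x),$$

where the last step uses (6). So the blend is $W(t)$-tight for every $t\in(0,c]$. Finally, a blend that is cheapest among resource-free blends is cheapest among all blends at a large enough price $T\ge c$. The same argument applies with $T$ in place of $c$. □

Equation (7) plays the role of the level-set decomposition in the greedy theorem of Edmonds (1970). The next lemma compares two different resources.

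**Lemma 3** *Let the dilution property hold at $r$ and $r'$, and let $c,c'>0$ satisfy $c/g(\hat r)>c'/g(\hat r')$ for every candidate pinch $g$. Define $W(c)$ with resource $r$. If $j\notin W(c)$, then $\pi_j>0$, and no cheapest blend with resource $(r',c')$ uses source $j$.*

*Proof* A cheapest blend of $v_j$ contains resource and costs at most $\pi_j$, so $\pi_j>0$. Take an optimal basis $B$ for $v_j$, with its function $\lambda$. Then $g_B(v_j)>0$, and $g_B$ is a candidate pinch. Hence $g_B(\hat r')>0$, and $B$ is also a basis for $r'$. The dilution property at $r'$ gives a blend of $v_j$ from $\hat r'$ and $B$ with resource flow $\sigma'>0$. This blend costs

$$\lambda(v_j)+\sigma'\big(c'-\lambda(\hat r')\big).$$

Since $\lambda(v_j)\le\pi_j$, it suffices to prove $\lambda(\hat r')>c'$. Any use of $j$ can then be replaced by something cheaper.

It is first shown that $\lambda$ is a sum of candidate pinches. If $B$ consists of slacks only, then $\lambda=c\,g_B$. Otherwise, consider the cone of linear functions that are non-positive on all slacks, zero on the slacks in $B$, and non-negative on the sources in $B$. It contains $\lambda$. It is pointed, because the slacks and one source span the space. So $\lambda$ is a sum of generators $h$ of extreme rays, each of which vanishes on $m$ independent elements.

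If such an $h$ is positive on a source in $B$, it is a candidate pinch. If not, it vanishes on $B$, so $h=h(\hat r)\,g_B$. Purity gives $h(\hat r)\ge h(v_i)=0$ for a source $i\in B$. Thus $h$ is a positive multiple of $g_B$ and is again a candidate pinch.

Each summand satisfies $h(\hat r')/c'>h(\hat r)/c$. Adding these inequalities gives $\lambda(\hat r')/c'>\lambda(\hat r)/c=1$. □

The last lemma is used to show that the choice among the minimisers of a stage does not matter.

**Lemma 4** *Let the dilution property hold at $r$, and let $G_W(v_j)>0$ for all $j\notin W$. Give the sources in $W$ arbitrary real prices $\psi_i$. Let $H(x)$ be the least value of $\sum_{i\in W}\psi_if_i$ among the $W$-blends of $x$ with resource flow $G_W(x)$. For a $W$-tight blend $(\rho,f)$ of $x$, put*

$$y=x-\rho\hat r-\sum_{j\notin W}f_jv_j. \tag{8}$$

*Then $H(x)=H(y)+\sum_{j\notin W}f_jH(v_j)$.*

*Proof* Write $G=G_W$, and note that $G(y)=0$. If $G(x)=0$, tightness gives $\rho=0$ and $f_j=0$ for $j\notin W$, so there is nothing to prove.

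Suppose $G(x)>0$, and put $x_\varepsilon=y+\varepsilon(x-y)$. Choose $\varepsilon\in(0,1)$ so small that each of the finitely many closed cones $\operatorname{cone}(\hat r,B)$ containing $x_\varepsilon$ also contains $y$. Tightness gives $G(x-y)\le G(x)$. As $x=x_\varepsilon+(1-\varepsilon)(x-y)$, subadditivity yields $G(x_\varepsilon)\ge\varepsilon G(x)>0$.

Make only the sources in $W$ available. Choose a resource price $T$ so large that, for each $z$ among $x,y,x_\varepsilon,v_1,\dots,v_n$, every cheapest blend has resource flow $G(z)$. The least cost of such a $z$ is then $TG(z)+H(z)$.

Take an optimal basis $B$ for $x_\varepsilon$, with its function $\lambda$. No $i\in W$ has $g_B(v_i)>0$, since the dilution property would then give a cheapest blend of $v_i$ containing resource. Hence $g_B\le G$ on $X_r$, and

$$\varepsilon G(x)\le g_B(x_\varepsilon)=g_B(y)+\varepsilon\Big(\rho+\sum_{j\notin W}f_jg_B(v_j)\Big)\le\varepsilon\Big(\rho+\sum_{j\notin W}f_jG(v_j)\Big)=\varepsilon G(x).$$

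So $g_B(v_j)=G(v_j)>0$ for every $j\notin W$ with $f_j>0$. By the dilution property, these $v_j$ lie in $\operatorname{cone}(\hat r,B)$. So does $y$, and therefore so does $x$. Thus $\lambda=TG+H$ at all these vectors. Apply $\lambda$ to (8). The terms in $T$ cancel by tightness, and the claim follows. □

**Theorem 1** *Fix the source qualities and the ordered list of resources, with any number of qualities. Under the purity assumption, the following statements are equivalent.*

*(a) For all source flows, zones and demands, every run of sequential targeting is cost optimal.*

*(b) Every two-zone problem has an optimal allocation in which the first zone uses only the resource it would need alone.*

*(c) The dilution property holds at every $r_k$, and*

$$pc_1(g)\ge pc_2(g)\ge\dots\ge pc_K(g)\quad\text{for every candidate pinch } g. \tag{9}$$

*Proof* Clearly (a) implies (b), and Lemma 1 shows that (b) implies (c).

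Assume (c), and fix a run. Number the zones $1,\dots,Z$ in the order of the run, and let $(r_k,c_k)$ now denote the resource of zone $k$. The run does not depend on the costs. Multiplying $c_k$ by $(1+\varepsilon)^{Z-k}$ makes (9) strict, and an allocation that is optimal for every $\varepsilon>0$ is optimal for $\varepsilon=0$. So (9) may be assumed strict.

It is proved by induction on $k$ that some optimal allocation $A$ has the resource flows of the run at all demands of the zones before $k$. This is trivial for $k=1$. Given such an $A$, replace the demands of those zones by their residual demands. Then $A$ is optimal for this reduced problem. Let $\pi\ge0$ be optimal multipliers of its source limits. At these prices, every blend of $A$ is cheapest among those allowed for its demand, and every source with $\pi_j>0$ is fully used.

Put $W=W(c_k)$, defined with resource $r_k$. Let $D$ consist of the residual demands and the demands of zone $k$. All of them lie in $X_{r_k}$, since a residual demand is a non-negative combination of elements. By Lemma 3, $A$ gives the whole of every source outside $W$ to $D$. By Lemma 2, its blends for $D$ are $W$-tight. Summing (6) over $D$ shows that the resource flow of zone $k$ in $A$ is

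$$\sum_{x\in D}G_W(x)-\sum_iF_i\,G_W(v_i). \tag{10}$$

By (6) again, every feasible solution of stage $k$ uses at least this much resource. Equality requires that all its blends be $W$-tight and that all sources outside $W$ be exhausted. The restriction of $A$ to $D$ is feasible for stage $k$. Hence the solution $A'$ chosen by the run also attains (10) and has both properties.

For either solution, define $y_x$ by (8) for each $x\in D$. Let $U\subset\mathbb R^W$ be the polytope of total source flows with which all the $y_x$ can be made from $W$ and the slacks. By Lemma 4, for every $\psi$,

$$\min_{s\in U}\psi\cdot s=\sum_{x\in D}H(y_x)=\sum_{x\in D}H(x)-\sum_{j\notin W}F_jH(v_j).$$

The right side is the same for $A$ and $A'$, so their polytopes coincide. The vectors $y_x$ of $A'$ can therefore be reblended to draw from $W$ exactly the totals that $A$ gives to $D$. Combine the result with the blends of $A$ for the later zones. This allocation is feasible, costs the same as $A$, and has the resource flows of the run up to and including zone $k$. The induction is complete. □

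Lemma 1 shows that a failure of the dilution property cannot be repaired by letting the order depend on the flows and demands. Three corollaries follow from Theorem 1 and its proof, all under the purity assumption.

**Corollary 1** *With one quality, the order of the list is optimal for all flows and demands if and only if both $c_k$ and $c_k/(q^*-r_k)$ are non-increasing in $k$. Here $q^*$ is the second lowest of the distinct source qualities, and the second condition is omitted if there is only one.*

*Proof* If $B$ is the slack, then $v_j=\hat r+(q_j-r)e_1$. If $B$ is a source $p$, then $g_B(e_1)<0$, and $g_B(v_j)>0$ means $r\le q_j<q_p$. So the dilution property always holds. The candidate pinch $g(1,q)=1$ requires $c_k\ge c_{k+1}$. Given this, the inequality $c_k(q-r_{k+1})\ge c_{k+1}(q-r_k)$ persists as $q$ increases, so it needs checking only at $q^*$. □

With equal costs, this is the order found by Bandyopadhyay et al. (2010). For any $m$, condition (9) holds automatically if $r_1\ge\dots\ge r_K$ and $c_1\ge\dots\ge c_K$.

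**Corollary 2** *Suppose that (c) holds, that any $m+1$ elements are linearly independent, and that no demand has a resource-free blend. Then sequential targeting is cost optimal without rematching: all flows to a zone may be fixed and only the surplus passed on.*

*Proof* Repeat the induction with the earlier zones removed and their source flows deducted. Each $x\in D$ has $G_W(x)>0$. The function $g_B$ in the proof of Lemma 2(i) satisfies $g_B\le G_W$ and $g_B(x)=G_W(x)$, so tightness gives $g_B(y_x)=0$. A resource-free $W$-blend of $y_x$ therefore uses only elements on which $g_B$ vanishes. These are linearly independent, so the blend is unique. Thus $U$ is a single point, and $A'$ needs no reblending. □

**Corollary 3** *If the dilution property holds at $r$, the minimum flow of this resource for a set $D$ of demands is*

$$R(D)=\max_W\Big(\sum_{x\in D}G_W(x)-\sum_iF_i\,G_W(v_i)\Big). \tag{11}$$

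*If zones $D_1,\dots,D_Z$ all have resource quality $r$ and are numbered by non-increasing cost, then cost optimal targets are*

$$R_k=R(D_1\cup\dots\cup D_k)-R(D_1\cup\dots\cup D_{k-1}). \tag{12}$$

*Proof* Every $W$ gives a lower bound by (6), and (10) for a single zone shows that one of these bounds is attained. Theorem 1, applied to the first $k$ zones with equal costs, shows that a run has $R_1+\dots+R_k=R(D_1\cup\dots\cup D_k)$. Applied with the actual costs, it shows that the run is optimal. □

It remains to find the pools that have the dilution property. Put $u(i)=q_i-r$, with components $u_l(i)$. Two qualities $l$ and $l'$ are *proportional* if $u_l$ is a positive multiple of $u_{l'}$.

**Theorem 2** *Suppose that all $u_l(i)>0$ and that no two sources have the same value of any quality. Keep one quality from each class of proportional qualities. The dilution property holds at $r$ if and only if one of the following is true.*

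*(i) One quality remains.*

*(ii) Two qualities remain, and they rank any two sources with non-proportional vectors $u(i),u(i')$ in opposite ways. Moreover, $\alpha+\beta\le1$ whenever a source $j$ has $u(j)=\alpha u(i)+\beta u(i')$ for such a pair, with $\alpha,\beta>0$.*

*(iii) Three or more qualities remain, and the pool is cyclic. This means that, for some numbering of the sources, there are numbers $0<t_1<\dots<t_n<\Gamma t_1$, factors $\kappa_l>0$ and integers $0\le n_l<n$ with*

$$u_l(i)=\begin{cases}\kappa_l\Gamma t_i,& i\le n_l,\\ \kappa_lt_i,& i>n_l.\end{cases}$$

*Proof* A linear relation among $\hat r$ and the elements is determined by its signed source coefficients $z_i$, since

$$\sum_iz_iv_i=\Big(\sum_iz_i\Big)\hat r+\sum_l(u_l\cdot z)\,e_l.$$

It omits the slacks of a set $L$ of qualities exactly when $z$ is a dependency among the vectors $u(i)$ restricted to $L$. The circuit form of the dilution property therefore reads as follows.

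(D) For every $L$, each minimal dependency $z$ among the restricted vectors with $\sum_iz_i>0$ has exactly one positive entry and satisfies $u_l\cdot z\ge0$ for all $l$.

Dropping proportional qualities does not affect (D). Dependencies involving one source satisfy it. Those involving two sources $i,j$ have coefficients proportional to $(1,-\theta)$, where $\theta=u_l(i)/u_l(j)<1$ for some $l$. For these, (D) requires $\theta$ to be the least of all the ratios $u_{l'}(i)/u_{l'}(j)$. Equivalently:

(P) Two qualities that rank a pair of sources in the same way have the same ratio on that pair.

With one quality, a minimal dependency has at most two sources and (P) is trivial. With two qualities, the only further minimal dependencies have coefficients $\pm(1,-\alpha,-\beta)$, with $\alpha,\beta$ as in (ii). For these, (D) says $\alpha+\beta\le1$. This settles (i) and (ii).

Suppose that at least three qualities remain and that (P) holds. Number the sources so that $t_i=u_1(i)$ increases. For $l\ne1$, put $h_l(i)=u_l(i)/(\kappa_lt_i)$, with $\kappa_l$ chosen so that $h_l(n)=1$. For $i<j$, quality $l$ either ranks the pair as quality 1 does, in which case $h_l(i)=h_l(j)$, or reverses it, in which case $h_l(i)>h_l(j)$. If both $l$ and $l'$ reverse the pair, (P) gives

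$$h_l(i)/h_l(j)=h_{l'}(i)/h_{l'}(j). \tag{13}$$

Each $h_l$ is non-increasing and non-constant. So (13) for the pair $(1,n)$ shows that all $h_l(1)$ equal one number $\Gamma>1$.

Suppose $1<h_l(i)<\Gamma$, and take $l'\notin\{1,l\}$. The pair $(1,i)$ shows that $h_{l'}(i)$ is $\Gamma$ or $h_l(i)$. The pair $(i,n)$ shows that it is 1 or $h_l(i)$. Hence $h_{l'}(i)=h_l(i)$. Applying (13) to $(j,n)$ for $j<i$, and to $(1,j)$ for $j>i$, now gives $h_{l'}=h_l$. This is impossible, since $l$ and $l'$ are not proportional. Therefore $h_l$ takes only the values $\Gamma$ and 1. As $l$ reverses the pair $(1,n)$, also $\Gamma t_1>t_n$. So the pool is cyclic, with $n_1=0$.

Conversely, let the pool be cyclic. For $i<j$, the ratio $u_l(i)/u_l(j)$ is either $t_i/t_j<1$ or $\Gamma t_i/t_j>1$, so (P) holds. Take $p\ge1$ qualities, order them by $n_l$, and divide each by $\kappa_l$. Every restricted vector $u(i)$ is then a multiple of one of the $p$ vectors $(1,\dots,1,\Gamma,\dots,\Gamma)$ with between 1 and $p$ leading ones. These vectors are linearly independent. Every minimal dependency thus has two sources, and (D) follows. □

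Sources with two qualities lie on a *convex trade-off curve* if they can be numbered so that the first quality strictly increases, the second strictly decreases, and $q_j$ lies on or below the chord from $q_i$ to $q_{i'}$ whenever $i<j<i'$. For a resource strictly purer than the sources, the chord condition is the inequality $\alpha+\beta\le1$. Such a pool therefore has the dilution property at every strictly purer resource.

**Corollary 4** *Let $n\ge2$, and let the pool be in general position: the hypotheses of Theorem 2 hold and no $2\times2$ minor of $(u_l(i))$ vanishes. The dilution property holds if and only if $m=1$, or $m=2$ and the sources lie on a convex trade-off curve.*

*Proof* In general position, (P) says that no two qualities rank a pair of sources alike. This is impossible for $m\ge3$. For $m=2$, condition (ii) is the definition of the curve. □

Ties allow further examples, to which Theorem 1 still applies. For instance, suppose each source exceeds the resource in only one quality. A minimal dependency then involves either one source or two sources with proportional vectors $u(i)$, so (D) holds for every $m$.

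Formula (11) can be evaluated explicitly on a convex trade-off curve. Label the slack $e_2$ as element 0 and the slack $e_1$ as element $n+1$, and put $u(0)=(0,1)$ and $u(n+1)=(1,0)$. The directions $u(0),\dots,u(n+1)$ turn clockwise. For each demand $x$, choose an index $s(x)$ such that $d-r$ lies in the cone of $u(s(x))$ and $u(s(x)+1)$. For $a<b$, write $g_{ab}$ for $g_{\{a,b\}}$, put $g^+_{ab}=\max(0,g_{ab})$, and define

$$\Delta(a,b)=\sum_{x\in D:\ a\le s(x)<b}g^+_{ab}(x)-\sum_{a<i<b}F_i\,g^+_{ab}(v_i). \tag{14}$$

**Theorem 3** *Let the sources lie on a convex trade-off curve, and let $r$ be strictly purer than every source in both qualities. For any set $D$ of demands with limits $d\ge r$,*

$$R(D)=\max_{0=a_0<a_1<\dots<a_p=n+1}\ \sum_{h=1}^p\Delta(a_{h-1},a_h). \tag{15}$$

*This is a longest path in an acyclic graph and can be found in $O(n^2(n+|D|))$ arithmetic operations.*

*Proof* Let $a<b$ be consecutive members of $W\cup\{0,n+1\}$, and let $x=(w,wd)$ have $d-r$ in the cone of $u(a)$ and $u(b)$. By (11), it suffices to show that $G_W(x)=g^+_{ab}(x)$.

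By the dilution property, $g_{ab}$ can be positive on an element only if that element lies strictly between $a$ and $b$. So $g_{ab}\le0$ on $W$ and on the slacks, which gives $G_W(x)\ge g^+_{ab}(x)$.

Also, $x=g_{ab}(x)\hat r+\alpha v_a+\beta v_b$ with $\alpha,\beta\ge0$. If $g_{ab}(x)\ge0$, this is a blend that attains the bound. Otherwise, $\alpha v_a+\beta v_b$ has flow greater than $w$, and its load above the resource level is $w(d-r)$. Scaling it down to flow $w$ meets the demand without resource.

Finally, there are $O(n^2)$ arcs, and each length takes $O(n+|D|)$ operations. □

With two contaminants, the pinch point is thus replaced by a polygon inscribed in the trade-off curve. The sources strictly below this polygon are fully used.

### Targeting algorithm

The results give the following procedure.

> Step 1: Test the dilution property at each resource, by Theorem 2 or by examining the at most $\binom{n+m}{m}$ bases.
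>
> Step 2: Evaluate the prioritised costs (5) at all candidate pinches, and look for an order that satisfies (9).
>
> Step 3: If either test fails, no order is valid for all flows and demands. Solve the complete linear programme instead.
>
> Step 4: Otherwise, target the zones in that order. For a convex trade-off curve and a common, strictly purer resource quality, the targets are given directly by (12) and (15).

Steps 1 and 2 take polynomial time for fixed $m$. They use only qualities and costs, so they need not be repeated when flows or demands change.

## Illustrative examples

### Example 1: water network with two contaminants

Four sources have concentrations $(10,80)$, $(20,40)$, $(40,20)$ and $(80,10)$ ppm, with flows of 100, 20, 25 and 100 t/h. They lie on a convex trade-off curve. Zone A needs 60 t/h with limits $(20,25)$, and zone B needs 90 t/h with limits $(40,15)$. Both use uncontaminated freshwater, at unit costs 2 and 1 respectively, so zone A is targeted first. Table 1 lists four paths of Theorem 3. For instance, the chord through sources 1 and 4 gives $g_{14}(1,d)=1-(d_1+d_2)/90$.

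**Table 1** Path lengths (t/h) for example 1

| Sources on the path | Zone A | Zones A and B |
|---|---|---|
| 1, 2, 3, 4 | 15 | 30 |
| 1, 3, 4 | **17** | 32 |
| 1, 2, 4 | 13 | 40 |
| 1, 4 | 15 | **50** |

The targets are 17 t/h for A and $50-17=33$ t/h for B, with total cost 67. They are attained by sending source flows $(4,20,19,0)$ to A and $(72/7,\,0,\,6,\,285/7)$ to B. This also confirms that no other path is longer.

### Example 2: unbounded loss without the dilution property

Let $0<\varepsilon<1$ and $r=(0,0)$. Two sources, each of flow 2, have qualities $(1-\varepsilon,0)$ and $(1,1)$. Two identical zones each have two unit demands, with limits $(1-\varepsilon,1)$ and $(1-\varepsilon,0)$.

The zone targeted first avoids all resource, but only by taking the whole of source 1. The other zone then needs $1+\varepsilon$. If source 1 goes to the two stricter demands instead, the total requirement is $2\varepsilon$. The ratio is unbounded as $\varepsilon\to0$, even though source 1 is cleaner than source 2 in both contaminants.

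### Example 3: the last pinch is not sufficient

With one contaminant, take sources of 30, 30 and 100 t/h at 40, 60 and 200 ppm. The zones and their sequential targets are given in Table 2.

**Table 2** Data and targets for example 3

| Zone | Demand (t/h) | Limit (ppm) | Resource (ppm) | Unit cost | Target in order 1, 2, 3 | Target in order 2, 1, 3 |
|---|---|---|---|---|---|---|
| 1 | 30 | 40 | 0 | 3 | 0 | 10 |
| 2 | 30 | 40 | 30 | 2 | 20 | 0 |
| 3 | 100 | 100 | 0 | 1 | 36 | 43 |

In the order 1, 2, 3, the last zone is pinched at 200 ppm, where the prioritised costs are $3/200>2/170>1/200$. This order therefore satisfies the criterion in Theorem 1 of Chandrayan and Bandyopadhyay (2014). Yet it costs 76, while the order 2, 1, 3 costs 73. Condition (9) detects the conflict, because $3/60<2/30$ at the candidate pinch of 60 ppm.

## Conclusion

For linearly blending qualities, and resources at least as pure as the sources and as the demands they serve, the decomposition principle has exactly two requirements. The source pool must have the dilution property, and the prioritised costs must agree with the order at every candidate pinch. If either fails, a counterexample with two zones exists. If both hold, sequential targeting is optimal for any number of zones, whichever minimiser is chosen at each stage. In general position, the principle extends beyond one quality precisely to two-contaminant pools on a convex trade-off curve, and these pools have an exact pinch formula.

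The criterion concerns optimality for all flows and demands, so a particular problem outside the class may still happen to be solved by some sequence. Resources less pure than some source, and sources dedicated to particular zones, are not covered.
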